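\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\title{A short proof of convergence for two timescale\\ stochastic recursive inclusions with Markov noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yaji and Bhatnagar on two timescale stochastic approximation with set-valued drifts and iterate-dependent Markov noise. The proof rests on one deterministic lemma: the derivative of a limiting trajectory is the mean velocity under a limit of empirical measures taken over short time windows. Applied once on each timescale, the lemma identifies both limiting differential inclusions. No approximation or parametrization of set-valued maps is needed, nor any topology on measure valued functions, nor any regularity of the mean fields. The argument also shows that the growth and closed graph assumptions on the attracting sets of the faster dynamics, and an additional Lyapunov stability assumption, can be omitted.
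\end{abstract}

\section{Introduction}
A two timescale stochastic approximation scheme updates a pair of iterates by
\begin{align*}
Y_{n+1}&=Y_n+b(n)\big(h_2(X_n,Y_n)+M^{(2)}_{n+1}\big),\\
X_{n+1}&=X_n+a(n)\big(h_1(X_n,Y_n)+M^{(1)}_{n+1}\big),
\end{align*}
where $M^{(1)},M^{(2)}$ are additive noise terms and $b(n)/a(n)\to0$. Borkar \cite{borkar97} treated Lipschitz drifts for which $\dot x=h_1(x,y)$ has a globally asymptotically stable equilibrium $\lambda(y)$, Lipschitz in $y$. In that case $X_n-\lambda(Y_n)\to0$, and $Y_n$ follows $\dot y=h_2(\lambda(y),y)$.

Primal-dual methods call for two extensions. If the Lagrangian is sampled along a Markov chain, the drifts depend on the state of that chain. Such schemes were analyzed by Karmakar and Bhatnagar \cite{kb}. If the Lagrangian is not smooth, the drifts are set-valued, and $\lambda$ may be set-valued too. This is the setting of Ramaswamy and Bhatnagar \cite{rb}; see also Perkins and Leslie \cite{pl}. Yaji and Bhatnagar \cite{yb} combined the two extensions in the recursion
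\begin{subequations}\label{rec}
\begin{align}
Y_{n+1}-Y_n-b(n)M^{(2)}_{n+1}&\in b(n)H_2(X_n,Y_n,S^{(2)}_n),\\
X_{n+1}-X_n-a(n)M^{(1)}_{n+1}&\in a(n)H_1(X_n,Y_n,S^{(1)}_n).
\end{align}
\end{subequations}
They proved that the slower iterates track an averaged differential inclusion (DI) and deduced convergence of the pair. The Markov noise terms $S^{(1)},S^{(2)}$ are allowed to have many stationary distributions.

\subsection{Contributions and comparison with earlier work}
We reprove the main result of \cite{yb}, namely Theorems 5.8 and 5.9 of the arXiv version, as Theorem \ref{main} below. To our knowledge the argument of \cite{yb} is the only earlier proof in this generality. It approximates each drift from outside by continuous set-valued maps and parametrizes these by single-valued maps. It then passes to the limit in a space of measure valued functions, and removes the approximation through a study of the averaged maps. The faster timescale is handled by the single timescale theorem of \cite{yb1}, which is proved in the same way. Our proof has none of these steps and uses no result from \cite{yb,yb1} or from the theory of DIs. It also needs fewer assumptions (see Section \ref{sec:ass}).

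The ingredients have precedents. Empirical measures of positions and velocities were used by Bolte, Pauwels and R\'ios-Zertuche \cite{bpr} and by Bianchi and Rios-Zertuche \cite{br}, and Lemma \ref{bary} is the barycenter argument of \cite[Prop.~4.8]{br}. Those papers average over the whole past and have one timescale and no Markov noise. Averaging by limit occupation measures is standard in singular perturbations \cite{av}. Shrinking a time window at a point of differentiability is a classical device for DIs \cite{fil}, and local averages are central in \cite{ky}. The martingale in Lemma \ref{markov} comes from \cite{borkar06}, and the view of both iterates on the faster clock comes from \cite{borkar97}. Lemmas \ref{limset} and \ref{attr} are versions of results of Bena\"im, Hofbauer and Sorin \cite{bhs}, included with their short proofs. Our contribution is to combine these ideas in Lemma \ref{local}, which serves for both timescales.

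Among later works, Borkar \cite{borkar25} allows non-convergent faster dynamics, with Lipschitz drifts and finite irreducible Markov noise, again using measure valued functions. Crisafulli and Teel \cite{ct} treat two timescale hybrid inclusions without averaging over Markov noise. Like us, they work with the cluster points of the iterates.

\subsection{Overview of the analysis and organization}
We record the drift vector actually selected at step $n$ as an extra coordinate, beside the iterates and the Markov state. The resulting sequence lies in a compact subset of the graph of the drift, and on this set the velocity is a continuous function, being a coordinate. We form the empirical measure of the sequence over a time window, send the window to infinity, and then shrink its length to zero. The limit is a single probability measure on the graph. Its mean velocity is the derivative of the limiting trajectory, and a martingale argument shows that it is stationary for the Markov noise. These two facts say that the trajectory solves the averaged DI.

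Section \ref{sec:back} contains the deterministic lemmas. Section \ref{sec:ass} lists the assumptions and defines the mean fields. Section \ref{sec:anal} treats the faster and then the slower timescale, and ends with the main theorem. Section \ref{sec:conc} concludes.

\section{Background}\label{sec:back}
We write $\cP(W)$ for the Borel probability measures on a Polish space $W$, with the topology of weak convergence. It is compact and metrizable when $W$ is compact. The space $\cC(\R,\R^k)$ carries a metric $\mathbf D$ for uniform convergence on compact sets. A subset of it is \emph{shift invariant} if, whenever it contains $\bz$, it contains $\bz(t+\cdot)$ for all $t\in\R$.

\subsection{Integration of set-valued maps}
Let $F$ map a Polish space $E$ to nonempty closed subsets of $\R^k$. For $\mu\in\cP(E)$, the Aumann integral $\int F\,d\mu$ is the set of integrals of $\mu$-integrable Borel selections of $F$. By the selection theorem of \cite{krn}, $F$ has a Borel selection if $\{\xi:F(\xi)\cap O\ne\emptyset\}$ is Borel for every open $O$. This holds when $F$ has closed graph, since $O$ is a countable union of compact sets and the set in question is then a countable union of closed sets.

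\begin{lemma}[mean velocity]\label{bary}
Suppose that $F$ has convex values and closed graph. If $\nu\in\cP(E\times\R^k)$ is carried by a compact subset of the graph of $F$, and $\mu$ is its marginal on $E$, then $\int v\,\nu(d\xi,dv)\in\int F\,d\mu$.
\end{lemma}
\begin{proof}
Disintegrate $\nu$ as $\mu(d\xi)\kappa(\xi,dv)$. For $\xi$ outside a Borel $\mu$-null set, $\kappa(\xi,\cdot)$ is carried by a compact subset of the closed convex set $F(\xi)$, so its mean $\phi(\xi)$ belongs to $F(\xi)$. On the null set let $\phi$ agree with any Borel selection. Then $\phi$ is an essentially bounded Borel selection and $\int\phi\,d\mu=\int v\,d\nu$.
\end{proof}

\subsection{Differential inclusions and attracting sets}
The definitions follow \cite{bhs,yb}. A \emph{solution} of $\dot z\in F(z)$ is a locally absolutely continuous $\bz:\R\to\R^k$ with $\dot\bz(t)\in F(\bz(t))$ for a.e.\ $t$. A continuous path $\bar z$ is an \emph{asymptotic pseudotrajectory} if the $\mathbf D$-distance from $\bar z(t+\cdot)$ to the set of solutions tends to $0$ as $t\to\infty$.

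A compact set $L$ is \emph{internally chain transitive} if, for all $\zeta,\zeta'\in L$ and $\epsilon,T>0$, there are solutions $\bz_1,\dots,\bz_m$ and times $T_1,\dots,T_m>T$ such that $\bz_i([0,T_i])\subseteq L$ for all $i$ and
\[
\|\bz_1(0)-\zeta\|\le\epsilon,\qquad \|\bz_i(T_i)-\bz_{i+1}(0)\|\le\epsilon\quad(i<m),\qquad \|\bz_m(T_m)-\zeta'\|\le\epsilon .
\]
A \emph{globally attracting set} is a compact attracting set $A$ whose basin of attraction is $\R^k$. We use this only through the following two properties.
\begin{itemize}
\item[(G1)] Every cluster point of a solution, as $t\to+\infty$, belongs to $A$.
\item[(G2)] There is an open set $O\supseteq A$ such that, for each $\epsilon>0$ and some $T(\epsilon)$, every solution with $\bz(0)\in O$ is within $\epsilon$ of $A$ at all times $t\ge T(\epsilon)$.
\end{itemize}

\begin{lemma}[attraction]\label{attr}
Let $\cK\subseteq\cC(\R,\R^k)$ be compact and shift invariant.
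\begin{itemize}
\item[(i)] If every member of $\cK$ visits an open set $O$, then every member visits $O$ along a sequence of times tending to $-\infty$.
\item[(ii)] If $\cK$ consists of solutions of a DI with a globally attracting set $A$, then its members take all their values in $A$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) If $\bz\in\cK$ avoided $O$ on some $(-\infty,t]$, a limit point of $\bz(\cdot-j)$ as $j\to\infty$ would be a member of $\cK$ that never visits $O$.

(ii) Members of $\cK$ take values in the compact set $\{\bz(0):\bz\in\cK\}$. By (G1) each therefore visits the set $O$ of (G2). Given $\bz\in\cK$, $t$ and $\epsilon$, part (i) provides a visit before time $t-T(\epsilon)$. Hence $\bz(t)$ is within $\epsilon$ of $A$.
\end{proof}

\subsection{Single timescale recursions}
Let $0<c(n)\le1$, $c(n)\to0$ and $\sum_n c(n)=\infty$. Put $t(n):=\sum_{m<n}c(m)$ and $\tau_c(n,T):=\min\{m>n:t(m)\ge t(n)+T\}$. Write $[u]:=n$ when $t(n)\le u<t(n+1)$. Call a sequence of vectors $\{e_n\}$ \emph{$c$-negligible} if
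\begin{equation}\label{neg}
\lim_{n\to\infty}\ \max_{n\le k\le\tau_c(n,T)}\Big\|\sum_{m=n}^k c(m)e_m\Big\|=0\qquad\text{for every }T>0.
\end{equation}
Convergence of $\sum_n c(n)e_n$ is sufficient for this. A $c$-negligible sequence satisfies
\begin{equation}\label{negc}
\lim_{t\to\infty}\ \sup_{|q|\le T}\Big\|\int_t^{t+q}e_{[u]}\,du\Big\|=0\qquad\text{for every }T>0.
\end{equation}
Indeed, the primitive of $e_{[u]}$ is linear between the times $t(n)$. So the supremum is at most twice the maximum in \eqref{neg}, taken with $n=[t-T]$ and with $2T+1$ in place of $T$.

Let $W$ be a compact metric space, let $p,h:W\to\R^k$ be continuous, and put $R:=\max_W\|h\|$. Suppose that $w_n\in W$ and that $z_n:=p(w_n)$ satisfies
\begin{equation}\label{single}
z_{n+1}=z_n+c(n)\big(h(w_n)+e_n\big),\qquad \{e_n\}\ \text{$c$-negligible}.
\end{equation}
Let $\bar z$ be the piecewise linear path with $\bar z(t(n))=z_n$, extended by $z_0$ to negative times. A \emph{limit path} is a limit in $\cC(\R,\R^k)$ of $\bar z(t_j+\cdot)$ for some $t_j\to\infty$. Let $\cK$ denote the set of limit paths.

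\begin{lemma}[local averaging]\label{local}\leavevmode
\begin{itemize}
\item[(i)] Every sequence $t_j\to\infty$ has a subsequence along which $\bar z(t_j+\cdot)$ converges. Every limit path is $R$-Lipschitz, and hence differentiable almost everywhere.
\item[(ii)] If $\bz\in\cK$ is differentiable at $t$, there is $\nu\in\cP(W)$ such that
\begin{itemize}
\item[(a)] $\nu$ is carried by the cluster points $w$ of $\{w_n\}$ that satisfy $p(w)=\bz(t)$,
\item[(b)] $\int h\,d\nu=\dot\bz(t)$,
\item[(c)] $\int g\,d\nu=0$ for every $g\in\cC(W,\R)$ such that $\{g(w_n)\}$ is $c$-negligible.
\end{itemize}
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{single} and \eqref{negc}, as $t\to\infty$,
\begin{equation}\label{incr}
\bar z(t+q)=\bar z(t)+\int_t^{t+q}h(w_{[u]})\,du+o(1),
\end{equation}
uniformly for $q$ in compact sets. The first term is bounded and the second is $R$-Lipschitz in $q$. The Arzel\`a--Ascoli theorem gives the claim.

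(ii) Let $\bar z(t_j+\cdot)\to\bz$. Replacing $t_j$ by $t_j+t$, we may assume $t=0$. For $r>0$, let $\nu_r$ be a limit point, as $j\to\infty$, of the empirical measures
\[
\nu_{r,j}:=\frac1r\int_0^r\delta_{w_{[t_j+q]}}\,dq\ \in\cP(W).
\]
For each $N$, the closure of $\{w_n:n\ge N\}$ carries $\nu_{r,j}$ for large $j$, and so it carries $\nu_r$. Thus $\nu_r$ is carried by the closed set of cluster points of $\{w_n\}$. Moreover,
\begin{equation}\label{three}
\int\|p-\bz(0)\|\,d\nu_r\le Rr,\qquad
\int h\,d\nu_r=\frac{\bz(r)-\bz(0)}{r},\qquad
\int g\,d\nu_r=0
\end{equation}
for every $g$ as in (c). For the first relation, note that $p(w_{[t_j+q]})=\bar z(t_j+q')$ with $|q'-q|\le c([t_j+q])$. This converges to $\bz(q)$ uniformly for $q\in[0,r]$, and $\|\bz(q)-\bz(0)\|\le Rr$ there. The second relation follows from \eqref{incr}, and the third from \eqref{negc}.

Let $\nu$ be a limit point of $\nu_r$ as $r\downarrow0$. It is again carried by the cluster points. Passing to the limit in \eqref{three} gives (a), (b) and (c).
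\end{proof}

\begin{lemma}[limit sets]\label{limset}
Let $L:=\bigcap_{t\ge0}\overline{\bar z([t,\infty))}$ be the limit set of $\bar z$.
\begin{itemize}
\item[(i)] $\cK$ is nonempty, compact and shift invariant, and $\mathbf D(\bar z(t+\cdot),\cK)\to0$. The set $L$ equals $\{\bz(0):\bz\in\cK\}$, and is also the set of cluster points of $\{z_n\}$.
\item[(ii)] If $\cK$ consists of solutions of a DI, then $\bar z$ is an asymptotic pseudotrajectory of that DI and $L$ is internally chain transitive for it.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By its definition $\cK$ is closed and shift invariant. Its members are uniformly bounded and $R$-Lipschitz, so it is compact. The other claims follow from the subsequence property in Lemma \ref{local}(i) and from $z_{n+1}-z_n\to0$.

(ii) The first claim follows from (i). For the second, fix $\zeta,\zeta'\in L$ and $\epsilon,T>0$. By (i), for every $t$ beyond some $t_*$, the path $\bar z(t+\cdot)$ is within $\epsilon/2$ of a member of $\cK$ on $[0,2T]$. Choose $u>t_*$ and $u'>u+T$ with $\bar z(u)$ and $\bar z(u')$ within $\epsilon/2$ of $\zeta$ and $\zeta'$ respectively. Cut $[u,u']$ into intervals with lengths in $(T,2T]$, and on each replace $\bar z$ by such a member of $\cK$. These solutions take values in $L$ and form the required chain.
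\end{proof}

\section{Recursion and assumptions}\label{sec:ass}
Let the random variables $X_n\in\R^{d_1}$ and $Y_n\in\R^{d_2}$ satisfy \eqref{rec}, and put $d:=d_1+d_2$. For $i=1,2$, the random variables $S^{(i)}_n$ take values in a compact metric space $\cS^{(i)}$. We keep the numbering of the assumptions in \cite{yb}.
\begin{description}
\item[\normalfont(A1), (A2)] For $i=1,2$, the map $H_i$ on $\R^d\times\cS^{(i)}$ has closed graph, and its values are nonempty compact convex subsets of $\R^{d_i}$. There is a constant $K$ with $\|v\|\le K(1+\|x\|+\|y\|)$ for all $v\in H_i(x,y,s)$.
\item[\normalfont(A3), (A4)] For $i=1,2$, there is a continuous map $\Pi^{(i)}:\R^d\times\cS^{(i)}\to\cP(\cS^{(i)})$ such that the conditional law of $S^{(i)}_{n+1}$ given $\mathcal F^{(i)}_n:=\sigma(X_m,Y_m,S^{(i)}_m:m\le n)$ is $\Pi^{(i)}(X_n,Y_n,S^{(i)}_n)$.
\item[\normalfont(A5)] The sequences $a(n),b(n)\in(0,1]$ are non-increasing and square summable, $\sum_n a(n)=\sum_n b(n)=\infty$, and $b(n)/a(n)\to0$.
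\item[\normalfont(A6), (A7)] Almost surely, $\{M^{(1)}_{n+1}\}$ is $a$-negligible and $\{M^{(2)}_{n+1}\}$ is $b$-negligible.
\item[\normalfont(A8)] Almost surely, $\sup_n(\|X_n\|+\|Y_n\|)<\infty$.
\end{description}

Let $D^{(1)}(x,y)$ be the set of stationary distributions of the kernel $\Pi^{(1)}(x,y,\cdot)$. The faster mean field and its DI, in which $y$ is a fixed parameter, are
\begin{equation}\label{fast}
\hat H_1(x,y):=\bigcup_{\mu\in D^{(1)}(x,y)}\int H_1(x,y,s)\,\mu(ds),\qquad \dot x\in\hat H_1(x,y).
\end{equation}
\begin{description}
\item[\normalfont(A9)] For every $y\in\R^{d_2}$, DI \eqref{fast} has a globally attracting set $\lambda(y)$.
\end{description}

Let $D(y)$ be the set of $\mu\in\cP(\R^{d_1}\times\cS^{(2)})$ that are carried by $\lambda(y)\times\cS^{(2)}$ and whose marginal on $\cS^{(2)}$ equals $\int\Pi^{(2)}(x,y,s)\,\mu(dx,ds)$. The slower mean field and its DI are
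\begin{equation}\label{slow}
\hat H_2(y):=\bigcup_{\mu\in D(y)}\int H_2(x,y,s)\,\mu(dx,ds),\qquad \dot y\in\hat H_2(y).
\end{equation}
\begin{description}
\item[\normalfont(A10)] DI \eqref{slow} has a globally attracting set $\mathcal Y$.
\end{description}

In \cite{yb}, assumption (A9) also requires $\lambda$ to have closed graph and linear growth, and there is a further Lyapunov stability assumption (A11). We impose none of these three conditions. We show that, almost surely, the slower iterates track \eqref{slow}, and that under (A10) the pair $(X_n,Y_n)$ converges to $\bigcup_{y\in\mathcal Y}\lambda(y)\times\{y\}$.

\section{Recursion analysis}\label{sec:anal}
Assumptions (A1)--(A9) are in force in this section.

\subsection{Preliminaries}
Put $c_1:=a$ and $c_2:=b$. For $f\in\cC(\cS^{(i)},\R)$, define the continuous function
\[
g^{(i)}_f(x,y,s):=f(s)-\int f(s')\,\Pi^{(i)}(x,y,s)(ds').
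\]
The next lemma is the only probabilistic step.

\begin{lemma}[Markov noise]\label{markov}
For each $i$ and $f$, the series $\sum_n c_i(n)\,g_f^{(i)}(X_n,Y_n,S^{(i)}_n)$ converges almost surely.
\end{lemma}
\begin{proof}
Dropping the index $i$, the $n$th term is
\[
c(n)\big(f(S_n)-f(S_{n+1})\big)+c(n)\big(f(S_{n+1})-\mathbb E[f(S_{n+1})\mid\mathcal F_n]\big).
\]
The first parts form a convergent series by Dirichlet's test, since $c(n)\downarrow0$ and the telescoping sums are bounded. The second parts are the increments of a martingale. This martingale is bounded in $L^2$ because $\sum_n c(n)^2<\infty$, so it converges almost surely.
\end{proof}

Choose a countable dense set $\mathcal D_i\subseteq\cC(\cS^{(i)},\R)$ for $i=1,2$. From now on we fix a sample path on which (A6)--(A8) hold and the series above converge for both $i$ and all $f\in\mathcal D_i$. Almost every path qualifies. Let $V_n^{(i)}\in H_i(X_n,Y_n,S_n^{(i)})$ be the drift vectors selected in \eqref{rec}, so that
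\[
X_{n+1}=X_n+a(n)\big(V^{(1)}_n+M^{(1)}_{n+1}\big),\qquad Y_{n+1}=Y_n+b(n)\big(V^{(2)}_n+M^{(2)}_{n+1}\big).
\]
By (A1), (A2) and (A8), the points
\[
w_n^{(i)}:=(X_n,Y_n,S_n^{(i)},V_n^{(i)})
\]
lie in a compact subset $W_i$ of the graph of $H_i$. We denote the coordinates on $W_i$ by $(x,y,s,v)$ and regard $g^{(i)}_f$ as a function on $W_i$. For $f\in\mathcal D_i$, the sequence $\{g^{(i)}_f(w^{(i)}_n)\}$ is $c_i$-negligible.

\subsection{Faster timescale recursion analysis}
\begin{lemma}[faster timescale convergence]\label{fastlem}
Every cluster point $(x_0,y_0)$ of $\{(X_n,Y_n)\}$ satisfies $x_0\in\lambda(y_0)$.
\end{lemma}
\begin{proof}
The pair $z_n=(X_n,Y_n)$ satisfies \eqref{single} with
\[
c=a,\quad w_n=w_n^{(1)},\quad p=(x,y),\quad h=(v,0),\quad e_n=\Big(M^{(1)}_{n+1},\ \frac{Y_{n+1}-Y_n}{a(n)}\Big),
\]
once we check that $\{e_n\}$ is $a$-negligible. For the first component this is (A6). For the second, take $n$ so large that $\rho_n:=\sup_{m\ge n}b(m)/a(m)\le1$. If $n\le k\le\tau_a(n,T)$, then $k\le\tau_b(n,T)$ and $\sum_{m=n}^k a(m)\le T+2$. Therefore
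\[
\|Y_{k+1}-Y_n\|\le\rho_n(T+2)\sup_m\|V_m^{(2)}\|+\Big\|\sum_{m=n}^k b(m)M^{(2)}_{m+1}\Big\|,
\]
which tends to $0$ uniformly in such $k$, by (A5) and (A7).

Let $\cK_1$ be the set of limit paths of this recursion. Let $(\bx,\by)\in\cK_1$ be differentiable at $t$, take $\nu$ from Lemma \ref{local}, and let $\mu$ be its $s$-marginal. By (a), $(x,y)=(\bx(t),\by(t))$ holds $\nu$-almost surely. By (c),
\[
\int g^{(1)}_f(\bx(t),\by(t),s)\,\mu(ds)=0\qquad\text{for all }f\in\mathcal D_1.
\]
Since $\mathcal D_1$ is dense, $\mu\in D^{(1)}(\bx(t),\by(t))$. Now (b) and Lemma \ref{bary}, applied to the $(s,v)$-marginal of $\nu$, give
\[
\dot\by(t)=0,\qquad \dot\bx(t)=\int v\,d\nu\in\int H_1(\bx(t),\by(t),s)\,\mu(ds)\subseteq\hat H_1(\bx(t),\by(t)).
\]
Thus $\by$ is constant and $\bx$ solves \eqref{fast} for that constant.

By Lemma \ref{limset}(i), the set $\{\bx:(\bx,\by)\in\cK_1,\ \by\equiv y_0\}$ is compact and shift invariant, and one of its members has $\bx(0)=x_0$. Lemma \ref{attr}(ii) gives $x_0\in\lambda(y_0)$.
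\end{proof}

\begin{remark}
One might read (A9) more weakly, asking only that the compact sets $\lambda(y)$ satisfy (G1), and rely on (A11) of \cite{yb} for stability. The lemma holds under that reading too. Let $C:=\{\bz(0):\bz\in\cK_1\}$ and $B:=\{(x,y)\in C:x\in\lambda(y)\}$. The set $C$ is compact, and through each of its points passes a solution of $\dot x\in\hat H_1(x,y)$, $\dot y=0$ lying in $C$. For such a set, (A11) says that each open $O\supseteq B$ admits an open $O'\supseteq B$ such that solutions lying in $C$ remain in $O$ after visiting $O'$. By (G1) every member of $\cK_1$ visits $O'$, and by Lemma \ref{attr}(i) it does so at a negative time. Hence $C\subseteq O$ for every open $O\supseteq B$, that is, $C=B$.
\end{remark}

\subsection{Slower timescale recursion analysis}
The iterates $z_n=Y_n$ satisfy \eqref{single} with
\[
c=b,\quad w_n=w^{(2)}_n,\quad p=y,\quad h=v,\quad e_n=M^{(2)}_{n+1}.
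\]
Let $\bar y$ be their interpolated path, $L(\bar y)$ its limit set, and $\cK_2$ its set of limit paths.

\begin{proposition}\label{slowprop}
Every $\by\in\cK_2$ is a solution of DI \eqref{slow}.
\end{proposition}
\begin{proof}
Let $\by$ be differentiable at $t$, take $\nu$ from Lemma \ref{local}, and let $\mu$ be its $(x,s)$-marginal. By (a), for $\nu$-almost every point we have $y=\by(t)$, and $(x,y)$ is a cluster point of $\{(X_n,Y_n)\}$. So by Lemma \ref{fastlem}, $\mu$ is carried by $\lambda(\by(t))\times\cS^{(2)}$. By (c),
\[
\int g^{(2)}_f(x,\by(t),s)\,\mu(dx,ds)=0\qquad\text{for all }f\in\mathcal D_2.
\]
Since $\mathcal D_2$ is dense, the $s$-marginal of $\mu$ equals $\int\Pi^{(2)}(x,\by(t),s)\,\mu(dx,ds)$. Hence $\mu\in D(\by(t))$. Now (b) and Lemma \ref{bary}, applied to the $((x,s),v)$-marginal of $\nu$, give
\[
\dot\by(t)=\int v\,d\nu\in\int H_2(x,\by(t),s)\,\mu(dx,ds)\subseteq\hat H_2(\by(t)).\qedhere
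\]
\end{proof}

\subsection{Main result: asymptotic pseudotrajectory and limit sets}
\begin{theorem}[APT and limit set]\label{main}
Under (A1)--(A9), the following hold almost surely.
\begin{itemize}
\item[(i)] The path $\bar y$ is an asymptotic pseudotrajectory of DI \eqref{slow}.
\item[(ii)] The set $L(\bar y)$ is nonempty, compact and internally chain transitive for DI \eqref{slow}.
\item[(iii)] If (A10) also holds, then $L(\bar y)\subseteq\mathcal Y$ and
\[
\operatorname{dist}\Big((X_n,Y_n),\ \bigcup_{y\in\mathcal Y}\lambda(y)\times\{y\}\Big)\to0\qquad\text{as }n\to\infty.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i) and (ii) follow from Proposition \ref{slowprop} and Lemma \ref{limset}. Under (A10), Lemma \ref{attr}(ii) applied to $\cK_2$ gives $L(\bar y)=\{\by(0):\by\in\cK_2\}\subseteq\mathcal Y$. Every cluster point $(x,y)$ of the bounded sequence $\{(X_n,Y_n)\}$ then has $y\in\mathcal Y$, and has $x\in\lambda(y)$ by Lemma \ref{fastlem}. This proves (iii).
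\end{proof}

\section{Conclusions and directions for future work}\label{sec:conc}
The convergence theorem for \eqref{rec} follows from one martingale convergence argument and two applications of a deterministic averaging lemma. The Markov property enters only through Lemma \ref{markov}. The theorem therefore holds for any noise for which the sequences $\{g_f^{(i)}(w_n^{(i)})\}$, $f\in\mathcal D_i$, are almost surely $c_i$-negligible. Two questions are not addressed here.
\begin{itemize}
\item[(1)] Boundedness of the iterates is assumed, as in \cite{yb}. For single-valued two timescale schemes with Markov noise, see \cite{mclz}. Comparable criteria under (A1)--(A4) would be useful.
\item[(2)] The set $D(y)$ constrains the faster variable only to lie in $\lambda(y)$. Additional test functions in Lemma \ref{local}(ii)(c) might restrict its law to invariant measures of the faster dynamics, in the spirit of \cite{av,borkar25}, and so give a smaller mean field.
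\end{itemize}

\end{document}
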